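# Optimally decoding quantum thermal states at a cost independent of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho\propto e^{-\beta H}$, with access to controlled evolution under $H$, and let $\mathcal N$ be a channel with $r$ Kraus operators, given as a circuit. We implement the Petz recovery isometry of $(\rho,\mathcal N)$, to error $\varepsilon$ on a purification of $\mathcal N(\rho)$, in Hamiltonian simulation time $\widetilde O(\beta r/\varepsilon)$. We then pass from pretty good to optimal. Every task of inferring the environment of $\mathcal N$ from its output, with an $m$-dimensional answer, can be solved within $\varepsilon$ of the optimum in time $\beta r\,(m\ell/\varepsilon)^{O(\varepsilon^{-2}\log m)}$, where $\ell=\log(4+r+\beta\|H\|)$. Examples include minimum-error discrimination and entanglement recovery. Neither algorithm uses Gibbs samples, locality or fast mixing. In the black-box model the first bound is tight up to logarithms, and the second must be exponential in a power of $1/\varepsilon$, already for seven states. The optimal values of $M$ such tasks can be estimated from $O(\log(M)/\varepsilon^2)$ Gibbs samples.

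## 1 Introduction

Quantum information theory prescribes how best to distinguish states and how to undo noise, but these prescriptions are rarely efficient. Even when preparation circuits are given, deciding whether two states are close or far apart is QSZK-complete [Wat02]. From samples alone, it takes exponentially many copies to tell whether two distributions on $n$ bits are equal or disjoint.

In quantum simulation we also know the Hamiltonian. Chen and Gilyén [CG26] used it to estimate $M$ thermal expectation values from $O(\log(M)/\varepsilon^2)$ samples, and suggested that such knowledge should change other black-box problems too. Their quantities are linear in the state. For linear quantities, polylogarithmically many copies and polynomial time have since been achieved without the Hamiltonian, using collective measurements [JHL26, OM26].

This leaves the question of what the Hamiltonian offers for nonlinear problems. Classically, an energy function gives likelihood ratios, and likelihood ratios give Bayes' rule and optimal decisions. The quantum counterparts are matrix functions and semidefinite programs whose inputs do not commute and have exponentially large condition numbers. We obtain three answers.

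- **The quantum Bayes rule is efficient.** The Petz map of a Gibbs state can be applied to the channel's output in time nearly linear in $\beta$, the Kraus rank and the inverse error.
- **Optimal decoding has no dimension dependence.** At fixed accuracy and answer size, the optimal strategy costs only polylogarithmically more than the Petz map.
- **High accuracy is expensive.** In contrast to the classical case, no black-box algorithm finds near-optimal decisions at a cost polynomial in the inverse error.

### 1.1 Prior work

The Petz map [Pet86] and its special case, the pretty good measurement, are optimal up to a quadratic loss [BK02]. The general algorithm of [GLMQW22] starts from block-encodings of the states. It uses the channel $O(\sqrt{r\kappa})$ times, where $1/\kappa$ is the least nonzero eigenvalue of $\mathcal N(\rho)$; see also [ZX26]. Its guarantee is in diamond norm, which is stronger than ours, but $\kappa$ is typically exponential for thermal states.

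Amplitude amplification handles certain flat spectra [YK17], and local Petz maps appear in lattice algorithms [HIY26, Kim26]. Chen and Rouzé [CR25] restore a Gibbs state after a local erasure by a different map, built from a Lindbladian.

Our starting point is the rejection operator $\sqrt{\sqrt\rho E\sqrt\rho}\,\rho^{-1/2}$ used in [GCDK24, CG26, CJLY26]. It is built from the polar factor of $\sqrt\rho\sqrt E$, and those works implement it when $E$ is close to the identity. We treat such polar factors nonperturbatively. The guiding principle comes from numerical analysis: a well-conditioned matrix with badly scaled rows determines its singular values to high relative accuracy [DV92].

Optimal measurements are known to be reweighted square-root measurements [Bel75], and can be computed iteratively from explicit matrices [Tys09]. The quantum algorithms of [LW26] have, in general, a running time that grows with the dimension. We use matrix multiplicative weights [AK07], which were applied to marginal constraints in [JUW09] and to block-encodings in [MY23]. Our conclusion resembles the simulation lemmas of [TTV09, CCLVW17], whose inputs are classical.

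| Operation | Access to $\rho$ | Uses of the channel |
|---|---|---|
| Petz map [GLMQW22] | block-encodings | $O(\sqrt{r\kappa})$ |
| Petz map, Theorem 1 | Hamiltonian | $\widetilde O(r/\varepsilon)$ |
| Optimal decoder, Theorem 2 | Hamiltonian | $r\,(m\ell/\varepsilon)^{O(\varepsilon^{-2}\log m)}$ |

### 1.2 Problem setup

Let $\rho=e^{-\beta H}/Z$ act on a finite-dimensional space $\mathcal H$, with $\beta>0$. Let $\mathcal N=\sum_{k=1}^rK_k(\cdot)K_k^\dagger$ be a channel with output space $\mathcal B$. We use the following resources.

- **(Hamiltonian simulation.)** Controlled evolutions $e^{\pm iHt}$, charged by their total duration, and a known bound on $\|H\|$.
- **(Access to the channel.)** A unitary circuit for the isometry $W=\sum_k|k\rangle\otimes K_k$, with its inverse and controlled versions. We call the register holding $k$ the environment.
- **(Gibbs samples.)** Independent copies of $\rho$. Among our algorithms, only Theorem 3 needs these.

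The notation $\widetilde O$ hides polylogarithmic factors in all parameters, including $\beta\|H\|$. The number of other gates obeys the same bound as the number of channel uses, up to a factor polynomial in the number of qubits. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $|X|=\sqrt{X^\dagger X}$.

The *amplitude* of the pair $(\rho,\mathcal N)$ is

$$X=\sum_k|k\rangle\otimes\rho^{1/2}K_k^\dagger:\ \mathcal B\to\mathcal L:=\mathbb C^r\otimes\mathcal H,\qquad X^\dagger X=\mathcal N(\rho).\tag{1}$$

Its polar factor $V=X\mathcal N(\rho)^{-1/2}$ is the *Petz isometry*, defined on the support of $\mathcal N(\rho)$. Applying $V$ and discarding $\mathbb C^r$ gives the Petz map.

**Definition (Decoding task).** A decoding task with answer dimension $m\ge2$ is an explicit matrix $0\le Q\le I$ on $\mathbb C^r\otimes\mathbb C^m$. A channel $\Lambda$ from $\mathcal B$ to $\mathbb C^m$ has payoff

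$$\operatorname{val}(\Lambda)=\operatorname{Tr}\big[Q\,(\mathrm{id}\otimes\Lambda)(W\rho W^\dagger)\big].$$

The maximum payoff over all channels is denoted $\operatorname{opt}$.

In the two main examples, $\mathcal N$ discards a register $R$ of dimension $r$.

*Discrimination.* Take $H=\sum_a|a\rangle\langle a|\otimes H_a$ and $Q=\sum_a|aa\rangle\langle aa|$. This is minimum-error discrimination of the Gibbs states of the $H_a$, and other diagonal $Q$ give all bounded loss functions. The priors are proportional to the partition functions. Prescribing other priors requires knowing the free energy differences.

*Entanglement recovery.* Take any $H$, and let $Q$ project onto a maximally entangled state. Then $\operatorname{opt}=2^{-H_{\min}(R|B)}/r$, where $B$ is the entire rest of the system [KRS09].

### 1.3 Main results

Throughout, $0<\varepsilon\le 1/2$.

**Theorem 1 (Petz recovery for Gibbs states).** There is a circuit that implements an isometry $\tilde V$ with

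$$\big\|(\tilde V-V\otimes|0\rangle)\,\mathcal N(\rho)^{1/2}\big\|_2\le\varepsilon.\tag{2}$$

It uses the channel $\widetilde O(r/\varepsilon)$ times and has Hamiltonian simulation time $\widetilde O(\beta r/\varepsilon)$.

The left side of (2) is the error on a purification of $\mathcal N(\rho)$. On any purified input $\tau\le c\,\mathcal N(\rho)$, the error is therefore at most $\sqrt c\,\varepsilon$.

**Theorem 2 (Optimal decoding of Gibbs states).** Let $\ell=\log(4+r+\beta\|H\|)$ and

$$\mathsf C=r\,(m\ell/\varepsilon)^{O(\varepsilon^{-2}\log m)}.$$

For every decoding task there is an explicit circuit with payoff at least $\operatorname{opt}-\varepsilon$. It uses the channel at most $\mathsf C$ times and has Hamiltonian simulation time at most $\beta\mathsf C$.

The circuit depends on $H$ and $\mathcal N$ only through oracle calls. For fixed $m$ and $\varepsilon$, its simulation time is $\widetilde O(\beta r)$.

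**Remark.** Theorem 2 implies that every channel $\Lambda$ with $m$-dimensional output can be imitated. Let $\tau=(\mathrm{id}\otimes\Lambda)(W\rho W^\dagger)$. Let $\mathcal C$ be the closed convex hull of the corresponding states for our circuits, as $Q$ varies. By the minimax theorem,

$$\min_{\tau'\in\mathcal C}\tfrac12\|\tau-\tau'\|_1=\max_{0\le Q\le I}\ \min_{\tau'\in\mathcal C}\operatorname{Tr}[Q(\tau-\tau')]\le\varepsilon .$$

The mixture of circuits may depend on $\rho$ and $\Lambda$.

Since these circuits use no samples, they turn nonlinear properties of $\rho$ into expectation values of bounded observables.

**Theorem 3 (Many nonlinear properties from few samples).** Consider $M$ channels $\mathcal N_i$, each with at most $r$ Kraus operators. Each of the following lists can be estimated to error $\varepsilon$, with failure probability at most $\delta$, by measuring one Gibbs sample at a time.

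(a) The optimal values of $M$ decoding tasks with answer dimension $m$. This takes $O(\log(M/\delta)/\varepsilon^2)$ samples and simulation time $\widetilde O(\beta\mathsf CM/\varepsilon^2)$.

(b) The entropy differences $S(\mathcal N_i(\rho))-S(\rho)$. This takes $O(\log^2(r/\varepsilon)\log(M/\delta)/\varepsilon^2)$ samples and simulation time $\widetilde O(\beta rM/\varepsilon^4)$.

Part (b) gives, in polynomial time, the entropy of a logarithmic-size region conditioned on everything else. Part (a) contains expectation values of projectors, so its sample count is optimal in the black-box setting of [CG26, Theorem 2].

**Proof ideas.** The amplitude (1) has the form $e^{-F}C$, where $C$ is block-encoded. The factor $e^{-F}$ is too ill-conditioned to block-encode usefully. However, if $C$ has well-conditioned rows, then for every $u$ the *graph* of $e^uC^\dagger e^{-F}$ is the range of a well-conditioned matrix of Fermi functions. A binary search over $u$ finds the scale of a singular value, and the polar factor is then easy to apply. A small perturbation of the channel supplies the conditioning.

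Optimal decoding is a linear optimization over extensions of a fixed state $\pi$ by an $m$-dimensional register. Each extension has relative entropy at most $2\ln m$ from $\frac Im\otimes\pi$. Multiplicative weights therefore converges in $O(\varepsilon^{-2}\log m)$ rounds, whatever the dimension. Each iterate is a Gibbs operator whose Hamiltonian we can simulate, although we never prepare it. The decoder is built from the Petz isometry of a random iterate.

**Lower bounds.** Each round calls the earlier rounds as subroutines, so the cost is exponential in the number of rounds. Some such growth is necessary.

**Theorem 4 (Black-box lower bounds).** Let $\beta>0$, and let $\varepsilon$ be smaller than an absolute constant.

(a) For each $r\ge2$ there are a channel with $r$ Kraus operators and a family of Hamiltonians with $\beta\|H\|=O(\log(r/\varepsilon))$ with the following property. Any circuit that satisfies (2) on the family, without Gibbs samples, has simulation time $\Omega\big(\beta r/(\varepsilon\log(r/\varepsilon))\big)$.

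(b) There is a family of discrimination tasks with $r=m=7$ and $\beta\|H\|\le1$ with the following property. Any circuit that has payoff at least $\operatorname{opt}-\varepsilon$ on the family, using simulation time $t$ and $s$ additional Gibbs samples, satisfies

$$s+t/\beta\ge2^{\Omega(\varepsilon^{-1/4})}.$$

For (b), the condition that seven effects sum to the identity is arranged to encode a fast Fourier transform. A nearly optimal measurement must then evaluate Fourier coefficients of an exponentially long table hidden in $H$. The proof uses a clock register as in [HHL09]. A related exponential dependence on accuracy is known for classical local matching algorithms [BRR23].

## 2 Discussion

For Gibbs states with efficiently simulable Hamiltonians, an efficient observer can infer a small register nearly as well as an unrestricted one, at any fixed accuracy. This holds at all temperatures, including when the state is hard to prepare. At inverse-polynomial accuracy the pretty good measurement remains efficient, while the optimal measurement is hard in the black-box model.

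Several gaps remain. With the other parameters fixed, the cost of optimal decoding lies between $2^{\Omega(\varepsilon^{-1/4})}$ and $2^{\widetilde O(\varepsilon^{-2})}$. We do not know whether the quasipolynomial dependence on $m$ can be made polynomial, or how far the number seven can be lowered. Theorem 4(b) concerns performing the measurement. It gives no lower bound for estimating the optimal value, or for Hamiltonians with an explicit local description.

## 3 Methods

A circuit implements an isometry $U$ to error $\delta$ if it maps $\psi\otimes|0\rangle$ to within $\delta$ of $U\psi\otimes|0\rangle$ for every unit vector $\psi$. The inverse circuit then implements $U^\dagger$ on the range of $U$. We omit clean ancillas from the notation and use the following known results.

- **Singular value transformation** [GSLW19]. If $B$ is block-encoded and $B^\dagger B\ge\gamma^2I$, then $B|B|^{-1}$ can be implemented to error $\delta$ with $O(\gamma^{-1}\log(1/\delta))$ calls. We also use the polynomial approximation and Hamiltonian simulation results of that paper.
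- **Interaction picture** [LW18]. Suppose we can evolve under $F$ and have a block-encoding of $B/\alpha$, where $B$ is Hermitian and $\alpha\ge1$. Evolving under $F+B$ for time at most one, to error $\delta$, costs $\alpha\operatorname{polylog}((\alpha+\|F\|)/\delta)$ block-encoding calls and $F$-evolutions of duration at most one.
- **Matrix inequalities** [AY81, PS70]. For matrices $X,Y$ of equal shape and for $A,B\ge0$,
$$\big\||X|-|Y|\big\|_2\le\sqrt2\,\|X-Y\|_2,\qquad\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1.\tag{3}$$
- **Thermal shadow tomography** [CG26, Theorem 1]. The thermal expectations of $M$ block-encoded Hermitian contractions can be estimated to error $\varepsilon$, with failure probability $\delta$, from $O(\log(M/\delta)/\varepsilon^2)$ samples measured one at a time. This uses $\widetilde O(M/\varepsilon^2)$ block-encoding calls and simulation time $\widetilde O(\beta M/\varepsilon^2)$.

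### 3.1 Polar decomposition with Boltzmann weights

**Lemma 1.** Let $F$ be Hermitian on $\mathcal L$ with $\|F\|\le L$. Let $C:\mathcal B\to\mathcal L$ be a block-encoded contraction with $CC^\dagger\ge\eta^2I$. Write

$$e^{-F}C=PU^\dagger,$$

where $P>0$ and $U:\mathcal L\to\mathcal B$ is an isometry. Then $U$, and controlled $P^{i\tau}$ for $|\tau|\le1$, can be implemented to error $\delta$. Both the number of calls to $C$ and the evolution time under $F$ are $\eta^{-1}\operatorname{polylog}\big((2+L)/(\eta\delta)\big)$.

*Proof.* Each eigenvalue $x$ of $P$ has $u^*:=-\ln x\in[-L,\,L+\ln(1/\eta)]$. Enlarge this interval to one with integer endpoints, and let $u$ range over its integers.

**Step 1: reflecting about a graph.** Define

$$c_u=(I+e^{u-F})^{-1},\qquad t_u=I-c_u,\qquad B_u=\begin{pmatrix}c_u\\ C^\dagger t_u\end{pmatrix}:\mathcal L\to\mathcal L\oplus\mathcal B .$$

Since $t_u=e^{u-F}c_u$, the range of $B_u$ is the graph $\{(y,\,e^uUPy):y\in\mathcal L\}$. Moreover,

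$$B_u^\dagger B_u=c_u^2+t_uCC^\dagger t_u\ge\eta^2(c_u^2+t_u^2)\ge\tfrac12\eta^2I .$$

We have $t_u=\frac12+\frac12\tanh\frac{u-F}2$, and

$$\tanh\frac y2=2\int_0^\infty\frac{\sin y\tau}{\sinh\pi\tau}\,d\tau .$$

For $|y|\le L'$, restricting the integral to $\delta'/L'\le\tau\le O(\log(1/\delta'))$ causes error $O(\delta')$ and leaves total weight $O(\log(L'/\delta'))$. After discretization, a linear combination of unitaries block-encodes $B_u$, controlled on $u$, with logarithmic subnormalization and evolution time.

Singular value transformation now gives the isometry $B_u|B_u|^{-1}$ at cost $\widetilde O(1/\eta)$. This also gives the reflection $2\Pi_u-I$ about its range. Set

$$\Theta_u=(2\Pi_u-I)\,(I\oplus-I).$$

We will call $\Theta_u$ polylogarithmically many times, so its error can be made negligible within the stated cost.

**Step 2: locating the singular value.** Let $Py=xy$ with $\|y\|=1$. On the plane spanned by $(y,0)$ and $(0,Uy)$, the operator $\Theta_u$ is a rotation by $2\theta$, where $\tan\theta=e^{u-u^*}$. Its eigenvectors

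$$e_\pm=(y,\mp iUy)/\sqrt2$$

do not depend on $u$. Its eigenvalues are

$$e^{\pm2i\theta}=\tanh(u^*-u)\pm\frac{i}{\cosh(u^*-u)}.\tag{4}$$

Suppose the input is $e_+$ or $e_-$. Hadamard tests of $\Theta_u$ leave it unchanged. If $|u^*-u|\ge1$, a majority of $k$ tests of the real part finds the sign of $u^*-u$, except with probability $e^{-\Omega(k)}$.

Bisection with these tests maintains an interval $[a,b]$ such that $u^*\in[a-1,b+1]$. Stop when $b-a\le1$ and put $u=a$. With polylogarithmically many tests, we obtain $|u-u^*|\le2$ except with probability $\delta^2$. We run this search coherently.

**Step 3: applying a phase.** When $|u-u^*|\le2$, the imaginary part of (4) has modulus greater than $1/4$. Another $O(\log(1/\delta))$ tests therefore determine the sign $\pm$. Apply the phase $\pm i$ and undo all the tests. The resulting map is

$$(y,0)=\frac{e_++e_-}{\sqrt2}\ \longmapsto\ \frac{i(e_+-e_-)}{\sqrt2}=(0,Uy).$$

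For $P^{i\tau}$, block-encode $\frac12(\Theta_u+\Theta_u^\dagger)$, whose eigenvalue is $\tanh(u^*-u)$. The Taylor coefficients of $\operatorname{artanh}$ are nonnegative, and its series sums to $3$ at $\tanh3$. By [GSLW19, Corollary 66], a polynomial of degree $O(\log(1/\delta))$, bounded by $1/2$ on $[-1,1]$, approximates $\frac18\operatorname{artanh}$ on $[-\tanh2,\tanh2]$.

Apply this polynomial and then Hamiltonian simulation to obtain the phase $e^{-i\tau(u^*-u)}$. Multiplying by the known phase $e^{-i\tau u}$ gives $x^{i\tau}$. Finally, undo the search.

In both cases the error on each $e_\pm$ is $O(\delta)$. These vectors are orthonormal, their span contains $\mathcal L\oplus0$, and the circuit preserves each of them. The same bound therefore holds in operator norm. ∎

### 3.2 The proof of Theorem 1

For $0<\xi<1$, define the *padded channel* $\mathcal N'$. It has output space $\mathcal B'=\mathcal B\oplus\mathcal L$ and Kraus operators

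$$K_k'=\begin{pmatrix}\sqrt{1-\xi^2}\,K_k\\ \xi\,r^{-1/2}\,|k\rangle\otimes I\end{pmatrix},\qquad k=1,\dots,r.$$

We regard $\mathcal B$ as a subspace of $\mathcal B'$. The Stinespring isometry of $\mathcal N'$ satisfies $W^\dagger W'=\sqrt{1-\xi^2}\,I$. Hence, for every $\tau\ge0$,

$$\|W'-W\|\le\sqrt2\,\xi,\qquad\|W'\tau W'^\dagger-W\tau W^\dagger\|_1\le2\xi\operatorname{Tr}\tau.\tag{5}$$

**Lemma 2.** Let $X'$ be the amplitude (1) of $(e^{-F},\mathcal N')$, where $e^{-F}$ need not be normalized. Then $X'=PU^\dagger$ with $P>0$ and $U$ an isometry. Both $U$ and controlled $P^{i\tau}$, $|\tau|\le1$, can be implemented to error $\delta$ with $\widetilde O(r/\xi)$ channel uses and evolution time under $F$.

*Proof.* Let $|\Omega\rangle$ be maximally entangled on $\mathbb C^r\otimes\mathbb C^r$. One channel use block-encodes

$$C=(I\otimes W^\dagger)(|\Omega\rangle\otimes I)=r^{-1/2}\sum_k|k\rangle\otimes K_k^\dagger .$$

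We have $X'=\sqrt r\,(I\otimes e^{-F/2})\,C'$, where $C'=\big(\sqrt{1-\xi^2}\,C,\ \ (\xi/r)I\big)$. This is a contraction with $C'C'^\dagger\ge(\xi/r)^2I$, so Lemma 1 applies. ∎

*Proof of Theorem 1.* Take $F=\beta H$ and $\xi=\varepsilon/4$. Rescaling $e^{-F}$ does not change $U$, so in the analysis we let $X$ and $X'$ be the amplitudes of the normalized state. Extend $X$ by zero to $\mathcal B'$. By (5) and (3),

$$\|X'-X\|_2=\|(W'-W)\rho^{1/2}\|_2\le\sqrt2\,\xi,\qquad\big\||X'|-|X|\big\|_2\le2\xi .$$

Let $\tilde V$ be the inverse of the circuit for $U$. It is an isometry on all of $\mathcal B'$, and it maps $|X'|=UPU^\dagger$ to within $\delta$ of $X'$. Therefore

$$\|\tilde V|X|-X\|_2\le(2+\sqrt2)\,\xi+\delta\le\varepsilon$$

for $\delta=\varepsilon/10$. Since $|X|=\mathcal N(\rho)^{1/2}$ and $V|X|=X$, this is (2). ∎

### 3.3 An observable that detects a wrong marginal

For an operator $\omega$ on $\mathbb C^m\otimes\mathcal L$, let $\bar\omega$ denote its partial trace over $\mathbb C^m$.

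**Lemma 3.** Let $\omega>0$ on $\mathbb C^m\otimes\mathcal L$, let $\pi>0$ on $\mathcal L$, and let $0<\xi<1$. Put $z=\operatorname{Tr}\omega+\operatorname{Tr}\pi$ and $h=\|\sqrt{\bar\omega}-\sqrt\pi\|_2$. There is a Hermitian contraction $\Sigma$ on $\mathcal L$, unchanged by a common rescaling of $\omega$ and $\pi$, such that

$$\operatorname{Tr}[\Sigma(\bar\omega-\pi)]-\tfrac12\operatorname{Tr}[\bar\omega\Sigma^2]\ \ge\ \frac{h^2}9-4\xi z.\tag{6}$$

It can be block-encoded to error $\delta$ using evolution time $\widetilde O(m/\xi)$ under $\ln\omega$ and $\ln\pi$.

*Proof.* Apply Lemma 2 to the operator $\omega\oplus\pi$ on $\mathbb C^{m+1}\otimes\mathcal L$ and to the channel that discards $\mathbb C^{m+1}$. Write $X'=PU^\dagger$ for the padded amplitude, and put

$$\omega'=\mathcal N'(\omega\oplus0),\qquad\pi'=\mathcal N'(0\oplus\pi),\qquad\Gamma=\omega'+\pi'.$$

By (5),

$$\|\omega'-\bar\omega\|_1+\|\pi'-\pi\|_1\le2\xi z.\tag{7}$$

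Let $J$ act as $+I$ on the $\omega$ summand, as $-I$ on the $\pi$ summand, and trivially on the environment label. Then $\Gamma=UP^2U^\dagger$ and $\omega'-\pi'=UPJPU^\dagger$. Define

$$\Sigma'=U\left(\int_{-\infty}^\infty P^{2i\tau}JP^{-2i\tau}\,\frac{d\tau}{\cosh\pi\tau}\right)U^\dagger,$$

where $\pi$ in the kernel is the usual constant. Let $\Sigma$ be the compression of $\Sigma'$ to the unpadded output space $\mathcal L$. The kernel is a probability density with exponential tails. Thus $\|\Sigma'\|\le1$, and Lemma 2 gives the claimed block-encoding.

In an eigenbasis of $P$, the integral multiplies $J_{ij}$ by $2p_ip_j/(p_i^2+p_j^2)$. Hence $\frac12\{\Gamma,\Sigma'\}=\omega'-\pi'$, and

$$\kappa:=\operatorname{Tr}[\Gamma\Sigma'^2]=\operatorname{Tr}[\Sigma'(\omega'-\pi')].$$

The square of a compression is at most the compression of the square. Together with (7), this shows that the left side of (6) is at least $\kappa/2-3\xi z$.

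It remains to compare $\kappa$ with $h$. On the support of $\Gamma$, set $d=\sqrt{\omega'}-\sqrt{\pi'}$ and $e=\sqrt{\omega'}+\sqrt{\pi'}>0$. Let $O$ solve $\frac12\{e,O\}=d$. The solution map $d\mapsto O$ is positive and sends $e$ to $I$. Since $-e\le d\le e$, we get $\|O\|\le1$. In an eigenbasis of $e$,

$$\operatorname{Tr}[e^2O^2]=\sum_{ij}\frac{2(e_i^2+e_j^2)}{(e_i+e_j)^2}\,|d_{ij}|^2\le2\|d\|_2^2 .$$

As $\Gamma=\frac12(e^2+d^2)$, it follows that $\operatorname{Tr}[\Gamma O^2]\le\frac32\|d\|_2^2$. Also $\omega'-\pi'=\frac12\{e,d\}$, so Cauchy–Schwarz gives

$$\|d\|_2^2=\operatorname{Tr}[O(\omega'-\pi')]=\operatorname{Re}\operatorname{Tr}[O\Gamma\Sigma']\le\sqrt{\tfrac32\kappa}\;\|d\|_2 .$$

Thus $\|d\|_2^2\le\frac32\kappa$. The triangle inequality, (3) and (7) now give $h^2\le\frac92\kappa+6\xi z$, and (6) follows. ∎

### 3.4 The proof of Theorem 2

Set $\mu=\varepsilon/160$ and $T=\lceil8\mu^{-2}\ln m\rceil$.

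**Step 1: decoders give extensions.** Pad $\mathcal N$ with $\xi=\mu$. By (5), each payoff changes by at most $\mu$, so solving the padded task loses at most $2\mu$.

Let $X'$ be the amplitude of $(\rho,\mathcal N')$ and put $\pi=X'X'^\dagger$. This is a full-rank state on $\mathcal L$, and $X'^\dagger=U\pi^{1/2}$. Lemma 2 implements $U^\dagger$ on the range of $U$, as well as evolution under $\ln(Z\pi)$.

Write $Q=\sum_{ab}Q_{ab}\otimes|a\rangle\langle b|$, and define on $\mathbb C^m\otimes\mathcal L$

$$A=\sum_{ab}|b\rangle\langle a|\otimes Q_{ab}^T\otimes I_{\mathcal H}.$$

Up to the order of the factors this is $Q^T\otimes I$, so $0\le A\le I$. For a matrix $\Psi=\sum_a|a\rangle\otimes\Psi_a$ with domain $\mathcal L$, put

$$\omega[\Psi]=\sum_{ab}|a\rangle\langle b|\otimes\Psi_a^\dagger\Psi_b,\qquad\|\Psi\|_A=\Big\|\Big(\sum_b\langle b|\otimes\Psi_b\Big)A^{1/2}\Big\|_2 .$$

Then $\|\cdot\|_A$ is a seminorm bounded by $\|\cdot\|_2$, and $\|\Psi\|_A^2=\operatorname{Tr}[A\,\omega[\Psi]]$.

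Consider a decoder with Stinespring isometry $\mathcal V=\sum_a|a\rangle\otimes\mathcal V_a$, where $a$ labels the answer register. Its payoff is

$$\sum_{ab}\operatorname{Tr}\big[X'^\dagger(Q_{ab}^T\otimes I)X'\,\mathcal V_a^\dagger\mathcal V_b\big]=\|\mathcal VX'^\dagger\|_A^2.\tag{8}$$

An optimal decoder therefore gives a state $\omega^*=\omega[\mathcal VX'^\dagger]$ with $\bar\omega^*=\pi$. The padded optimum is $v^*=\operatorname{Tr}[A\omega^*]$.

**Step 2: updating the Hamiltonian.** Define

$$\omega_0=\frac Im\otimes\pi,\qquad\ln\omega_{t+1}=\ln\omega_t+\tfrac14G_t,\qquad G_t=\mu A-I\otimes\Sigma_t,$$

where $\Sigma_t$ comes from Lemma 3 for $(\omega_t,\pi)$ with $\xi=\mu^2$. We do not normalize the iterates. Replacing $\pi$ by $Z\pi$ rescales every $\omega_t$ and changes no $\Sigma_t$, so the algorithm does not need to know $Z$.

Put $v_t=\operatorname{Tr}[A\omega_t]$, $h_t=\|\sqrt{\bar\omega_t}-\sqrt\pi\|_2$ and

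$$D_t=\operatorname{Tr}[\omega^*(\ln\omega^*-\ln\omega_t)]-1+\operatorname{Tr}\omega_t .$$

Klein's inequality gives $D_t\ge0$. The conditional entropy of an $m$-dimensional register is at least $-\ln m$, so $D_0\le2\ln m$.

Use the Golden–Thompson inequality, the bound $e^x\le1+x+x^2$ for $|x|\le1$, and $G_t^2\le2\mu^2I+2I\otimes\Sigma_t^2$. These give

$$\begin{aligned}4(D_t-D_{t+1})&\ge\operatorname{Tr}[(\omega^*-\omega_t)G_t]-\tfrac14\operatorname{Tr}[\omega_tG_t^2]\\&\ge\mu(v^*-v_t)+\operatorname{Tr}[\Sigma_t(\bar\omega_t-\pi)]-\tfrac12\operatorname{Tr}[\bar\omega_t\Sigma_t^2]-\tfrac12\mu^2\operatorname{Tr}\omega_t\\&\ge\mu(v^*-v_t)+\tfrac19h_t^2-5\mu^2(1+\operatorname{Tr}\omega_t),\end{aligned}$$

where the last line uses (6). Since $\operatorname{Tr}\omega_t\le(1+h_t)^2\le2+2h_t^2$, we conclude that

$$v^*-v_t+\frac{h_t^2}{10\mu}\le\frac4\mu(D_t-D_{t+1})+15\mu.\tag{9}$$

**Step 3: turning an iterate into a decoder.** Apply Theorem 1, with accuracy $\mu$, to the Gibbs operator $\omega_t$ and the channel that discards $\mathbb C^m$. Call the resulting isometry $\tilde V_t$. The amplitude of this pair is

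$$Y_t=\sum_a|a\rangle\otimes\omega_t^{1/2}(|a\rangle\otimes I).$$

It satisfies $\omega[Y_t]=\omega_t$, so $\|Y_t\|_A^2=v_t$. By (2),

$$\|\tilde V_t\pi^{1/2}-Y_t\|_2\le h_t+\mu\sqrt{\operatorname{Tr}\omega_t}\le2h_t+\mu .$$

The $t$-th decoder applies $U^\dagger$, then $\tilde V_t$, and outputs the first register. By (8), its payoff is $p_t=\|\tilde V_t\pi^{1/2}\|_A^2\le1$. Hence

$$v_t\le(\sqrt{p_t}+2h_t+\mu)^2\le p_t+4h_t+8h_t^2+3\mu\le p_t+\frac{h_t^2}{10\mu}+83\mu .$$

The last step uses $4h\le h^2/(20\mu)+80\mu$ and $\mu\le1/160$. Combining this with (9) and summing over $t$ gives

$$v^*-\frac1T\sum_{t=0}^{T-1}p_t\le\frac{4D_0}{\mu T}+98\mu\le99\mu .$$

Our decoder chooses $t$ uniformly at random. With exact subroutines, its payoff in the original task is at least $\operatorname{opt}-101\mu$.

**Step 4: cost and precision.** Call a controlled evolution under $\ln(Z\pi)$, of duration at most one, a *base query*. For now, treat base queries as exact. We have

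$$\ln(Z\omega_t)=I\otimes\ln(Z\pi)-\ln m+\tfrac14\sum_{j<t}G_j .$$

The last sum has a block-encoding with normalization at most $T$. The whole operator has norm at most $\beta\|H\|+O(\log(rm/\mu))+T$.

Fix a truncation accuracy $\delta_0$. By Lemmas 2 and 3 and the interaction picture, the circuits for $\Sigma_t$ and $\tilde V_t$ make at most $q$ base queries and at most $q$ calls to the circuits for $\Sigma_0,\dots,\Sigma_{t-1}$. They simulate $\ln(Z\omega_t)$ for total time at most $q$. Here

$$q=\operatorname{poly}\big(m,\ell,1/\varepsilon,\log(1/\delta_0)\big).$$

Symmetrize each block-encoding so that the encoded operator is Hermitian. Suppose the earlier ones have error at most $e_{t-1}$. Then the simulated Hamiltonian is wrong by at most $Te_{t-1}$, so the new error satisfies $e_t\le qTe_{t-1}+\delta_0$.

The final error is thus at most $(2qT)^{T+1}\delta_0$. Taking $\log(1/\delta_0)$ to be a large constant times $T\log(m\ell/\varepsilon)$ makes this smaller than $\mu$, while $q=(m\ell/\varepsilon)^{O(1)}$.

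There are at most $(2q)^{T+1}$ base queries in all. Implement these, and the initial $U^\dagger$, by Lemma 2 with total error at most $\mu$. Each takes $r\operatorname{poly}(q)$ channel uses and simulation time $\beta r\operatorname{poly}(q)$. The implementation errors change the payoff by at most $4\mu$, and $105\mu<\varepsilon$. ∎

### 3.5 The proof of Theorem 3

(a) Let $\Lambda_i$ be the decoder of Theorem 2 with accuracy $\varepsilon/2$, with its random choice purified. Its circuit block-encodes the observable

$$O_i=W_i^\dagger(\mathrm{id}\otimes\Lambda_i^\dagger)(Q_i)\,W_i .$$

We have $0\le O_i\le I$ and $|\operatorname{Tr}[\rho O_i]-\operatorname{opt}_i|\le\varepsilon/2$. Apply thermal shadow tomography to the $O_i$.

(b) The difference $S(\mathcal N(\rho))-S(\rho)$ is minus the entropy of the $r$-dimensional environment conditioned on the output. By (5) and the Alicki–Fannes inequality [AF04], padding changes it by $O(\xi\log(2r/\xi))$. Choose $\xi=\widetilde\Theta(\varepsilon)$ so that this is at most $\varepsilon/10$, and work with $\mathcal N'$.

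Measure an eigenvalue $p$ of $\rho$, apply $\mathcal N'$, and measure an eigenvalue $p'$ of $\mathcal N'(\rho)$. The variable $w=\ln p-\ln p'$ has mean $S(\mathcal N'(\rho))-S(\rho)$. Furthermore,

$$\mathbb Ee^{-w}=\operatorname{Tr}[\mathcal N'(I)\,\mathcal N'(\rho)]\le r,\qquad\mathbb Ee^{w}=\operatorname{Tr}[X'^\dagger(I\otimes\rho)X'(X'^\dagger X')^{-1}]\le r,$$

with the inverse taken on the support. Clipping $w$ to $[-b,b]$, where $b=\ln(20r/\varepsilon)$, therefore changes its mean by at most $2re^{-b}=\varepsilon/10$.

For the first measurement, use phase estimation of $\beta H$. For the second, apply $U^\dagger$ and use phase estimation of $2\ln P$, with $U$ and $P$ from Lemma 2. The unknown $\ln Z$ cancels in the difference. Take precision $\varepsilon/10$ and failure probability $\varepsilon/(100b)$ in each measurement.

This gives a circuit with simulation time $\widetilde O(\beta r/\varepsilon^2)$. Its output lies in $[-b,b]$, and its mean on $\rho$ is within $\varepsilon/2$ of the target. That mean equals $b\operatorname{Tr}[\rho O]$ for a block-encoded Hermitian contraction $O$. Apply thermal shadow tomography with precision $\varepsilon/(2b)$. ∎

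## References

[AF04] R. Alicki, M. Fannes. Continuity of quantum conditional information. J. Phys. A 37, 2004.

[AK07] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC 2007.

[AY81] H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. Commun. Math. Phys. 81, 1981.

[Bel75] V. Belavkin. Optimal multiple quantum statistical hypothesis testing. Stochastics 1, 1975.

[BK02] H. Barnum, E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. J. Math. Phys. 43, 2002.

[BRR23] S. Behnezhad, M. Roghani, A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. FOCS 2023.

[CCLVW17] Y.-H. Chen, K.-M. Chung, C.-Y. Lai, S. Vadhan, X. Wu. Computational notions of quantum min-entropy. arXiv:1704.07309.

[CG26] C.-F. Chen, A. Gilyén. Efficiently estimating quantum thermal properties from exponentially fewer samples. arXiv:2603.16845.

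[CJLY26] H. Chen, J. Jiang, B. Li, L. Ying. Thermal expectation estimation via single-trajectory Gibbs sampling with non-destructive measurements. arXiv:2603.21595.

[CR25] C.-F. Chen, C. Rouzé. Quantum Gibbs states are locally Markovian. arXiv:2504.02208.

[DV92] J. Demmel, K. Veselić. Jacobi's method is more accurate than QR. SIAM J. Matrix Anal. Appl. 13, 1992.

[FG98] E. Farhi, S. Gutmann. Analog analogue of a digital quantum computation. Phys. Rev. A 57, 1998.

[GCDK24] A. Gilyén, C.-F. Chen, J. Doriguello, M. Kastoryano. Quantum generalizations of Glauber and Metropolis dynamics. arXiv:2405.20322.

[GLMQW22] A. Gilyén, S. Lloyd, I. Marvian, Y. Quek, M. Wilde. Quantum algorithm for Petz recovery channels and pretty good measurements. Phys. Rev. Lett. 128, 2022. arXiv:2006.16924.

[GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019. Numbering follows arXiv:1806.01838.

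[HHL09] A. Harrow, A. Hassidim, S. Lloyd. Quantum algorithm for linear systems of equations. Phys. Rev. Lett. 103, 2009.

[HIY26] H. Hakoshima, A. Iwaki, N. Yoshioka. Polylog-depth quantum thermal simulation via local recovery channels. arXiv:2609.39674.

[JHL26] F. G. Jeronimo, Q. Huang, L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345.

[JUW09] R. Jain, S. Upadhyay, J. Watrous. Two-message quantum interactive proofs are in PSPACE. FOCS 2009.

[Kim26] L. Kim. Rapid mixing of quantum spin chains at any finite temperature. arXiv:2610.01190.

[KRS09] R. König, R. Renner, C. Schaffner. The operational meaning of min- and max-entropy. IEEE Trans. Inf. Theory 55, 2009.

[LW18] G. H. Low, N. Wiebe. Hamiltonian simulation in the interaction picture. arXiv:1805.00675.

[LW26] N. Liu, M. Wilde. Fermi–Dirac thermal measurements: a framework for quantum hypothesis testing and semidefinite optimization. arXiv:2603.04061.

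[MY23] T. Metger, H. Yuen. stateQIP = statePSPACE. FOCS 2023.

[OM26] The One and the Many: Polynomial-Time Shadow Tomography. arXiv:2612.32995.

[Pet86] D. Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. Commun. Math. Phys. 105, 1986.

[PS70] R. Powers, E. Størmer. Free states of the canonical anticommutation relations. Commun. Math. Phys. 16, 1970.

[TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

[Tys09] J. Tyson. Estimates of non-optimality of quantum measurements and a simple iterative method for computing optimal measurements. arXiv:0902.0395.

[Wat02] J. Watrous. Limits on the power of quantum statistical zero-knowledge. FOCS 2002.

[YK17] B. Yoshida, A. Kitaev. Efficient decoding for the Hayden–Preskill protocol. arXiv:1710.03363.

[ZX26] H. Zhao, S. Xu. Petz recovery through a single polar transformation for approximate quantum error correction. arXiv:2610.20515.

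## Appendix A  Optimality of the Petz algorithm in a black-box model

*Proof of Theorem 4(a).* Let $\varepsilon\le1/25$, and set $q=r-1$, $p=16\varepsilon^2$ and $N=\lceil q^2/p\rceil$. Take $\mathcal H=\mathbb C^r\otimes(\mathbb C^q\oplus\mathbb C^N)$, and let the channel discard the first factor.

Let $\Phi_1,\dots,\Phi_{q^2}$ be an orthonormal basis of maximally entangled states between the first $q$ levels of $\mathbb C^r$ and the summand $\mathbb C^q$. For uniformly random $j\in[q^2]$ and $y\in[N]$, put

$$|\psi\rangle=\sqrt p\,|\Phi_j\rangle+\sqrt{1-p}\,|r\rangle|y\rangle,\qquad\beta H=-\lambda|\psi\rangle\langle\psi| .$$

The dimension is polynomial in $r/\varepsilon$. Hence some $\lambda=O(\log(r/\varepsilon))$ ensures $\|\rho^{1/2}-|\psi\rangle\langle\psi|\|_2\le\varepsilon/3$.

Let $X_\psi$ be the amplitude of the pure state $\psi$. Then $\|X-X_\psi\|_2\le\varepsilon/3$, so (2) and (3) give

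$$\|\tilde V|X_\psi|-X_\psi\|_2\le2\varepsilon .$$

If $\Pi$ projects onto $\mathbb C^q$, then $|X_\psi|\Pi=\sqrt{p/q}\,\Pi$. Multiplying on the right by $\Pi/\sqrt p$ yields

$$\big\|\tilde V\Pi/\sqrt q-X_\psi\Pi/\sqrt p\big\|_2\le\tfrac12 .$$

The second matrix has unit norm and range in $\mathbb C^r\otimes\psi$. So on a maximally entangled input, which does not depend on $(j,y)$, the circuit outputs $\psi$ with amplitude at least $1/2$.

On the other hand, $\mathbb E|\psi\rangle\langle\psi|\le\alpha^2I$, where $\alpha=\sqrt{2p}/q<1/4$. Following [FG98], compare the circuit with its run at $H=0$, whose state after simulation time $\tau$ we call $\phi_\tau$. That run outputs $\psi$ with mean amplitude at most $\alpha$. By Duhamel's formula, the mean distance between the two final states is at most

$$\int_0^t\mathbb E\|H\phi_\tau\|\,d\tau\le\lambda\alpha t/\beta .$$

Thus $1/2\le\alpha+\lambda\alpha t/\beta$. It follows that $t\ge\beta/(4\lambda\alpha)$, which is the stated bound. ∎

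## Appendix B  Seven thermal states that are hard to distinguish optimally

We prove Theorem 4(b). Let $n=\lfloor c\,\varepsilon^{-1/4}\rfloor$ for a small absolute constant $c$. Set

$$N=2^n,\qquad\mathcal K=\mathbb C^{n+1}\otimes\mathbb C^N,\qquad k=\dim\mathcal K,\qquad\eta=\frac1{10\sqrt n}.$$

### B.1 A linear equation for the Fourier transform

Let $\sigma^x_j,\sigma^z_j$ be the Pauli matrices on qubit $j$ of $\mathbb C^N$. Define

$$\mathsf S=\sum_{j=1}^n|j\rangle\langle j-1|\otimes I,\qquad\mathsf S_z=\sum_{j=1}^n|j\rangle\langle j-1|\otimes\sigma_j^z,\qquad\mathsf S_x=\sum_{j=1}^n|j\rangle\langle j-1|\otimes\sigma_j^x,$$

and

$$\Phi(Y)=\tfrac1{\sqrt2}\big(\mathsf S_zY\mathsf S^\dagger+\mathsf S_xY\mathsf S_x^\dagger\big).$$

The map $\Phi$ sends clock block $(j-1,j'-1)$ to block $(j,j')$. On the vectorized block it acts as $(\sigma_j^z\otimes I+\sigma_j^x\otimes\sigma_{j'}^x)/\sqrt2$, which is unitary because the two terms anticommute. So $\Phi$ is a Hilbert–Schmidt contraction with $\Phi^{n+1}=0$, and

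$$\|(1-\Phi)^{-1}Y\|_2\le(n+1)\|Y\|_2.\tag{10}$$

For $x\in[-1,1]^N$, let $V_x=|0\rangle\langle0|\otimes\operatorname{diag}(x)$. If $\mathsf H_j$ is the Hadamard matrix on qubit $j$, then

$$Y^*:=(1-\Phi)^{-1}V_x=\sum_{j=0}^n|j\rangle\langle j|\otimes\operatorname{diag}(\mathsf H_j\cdots\mathsf H_1x).$$

The last block holds the normalized Walsh–Hadamard transform $\hat x$.

Draw $x_v=\sin g_v$, where the $g_v$ are independent standard Gaussians. Each diagonal entry of $Y^*$ is the inner product of $x$ with a unit vector. By Hoeffding's inequality and a union bound, $\|Y^*\|\le2\sqrt n$ except with probability $2ke^{-2n}=e^{-\Omega(n)}$. We call such $x$ *good*.

### B.2 The ensemble

Let $\zeta=e^{2\pi i/3}$, and define maps from $\mathcal K$ to $\mathcal K^{\oplus4}$ by

$$T_1=\begin{pmatrix}I\\I\\I\\I\end{pmatrix},\qquad T_2=\begin{pmatrix}-\mathsf S_z/\sqrt2\\ \mathsf S\\ \zeta I\\ I\end{pmatrix},\qquad T_3=\begin{pmatrix}-\mathsf S_x/\sqrt2\\ \mathsf S_x\\ \zeta^2I\\ I\end{pmatrix}.$$

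Let $T_4,\dots,T_7$ embed $\mathcal K^{\oplus2}$ in the coordinate pairs $\{1,3\}$, $\{1,4\}$, $\{2,3\}$ and $\{2,4\}$. All singular values of all the $T_a$ lie in $[1,2]$.

For any operators $Y_a$, blocks $(1,2)$ and $(3,4)$ of $\sum_aT_aY_aT_a^\dagger$ are, respectively,

$$Y_1-\tfrac1{\sqrt2}\big(\mathsf S_zY_2\mathsf S^\dagger+\mathsf S_xY_3\mathsf S_x^\dagger\big)\qquad\text{and}\qquad Y_1+\zeta Y_2+\zeta^2Y_3.\tag{11}$$

Put $\tilde V_x=(|1\rangle\langle2|+|2\rangle\langle1|)\otimes V_x$ and $G=\sum_aT_aT_a^\dagger+\eta\tilde V_x$. Then $I\le G\le15I$. Let $P_a$ project onto the range of $G^{-1/2}T_a$, and set

$$\beta H=-\ln2\sum_{a=1}^7|a\rangle\langle a|\otimes P_a,\qquad\rho=\frac1{39k}\sum_{a=1}^7|a\rangle\langle a|\otimes(I+P_a).$$

A measurement $\{E_a\}$ on $\mathcal K^{\oplus4}$ guesses $a$ with probability

$$\frac8{39}-\frac1{39k}\sum_a\operatorname{Tr}[E_a(I-P_a)].\tag{12}$$

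**Lemma 4.** If $x$ is good, then $\operatorname{opt}=8/39$.

*Proof.* Let $R=\sum_{a\le3}T_aY^*T_a^\dagger-\tilde V_x$. By (11), its blocks $(1,2)$ and $(3,4)$ vanish. Every other block has norm at most $3\|Y^*\|$. Splitting each diagonal block in half gives

$$R=\sum_{a\ge4}T_aR_aT_a^\dagger,$$

with $R_a$ Hermitian and $\|R_a\|\le5\|Y^*\|\le1/\eta$.

Take $Y_a=I+\eta Y^*$ for $a\le3$, and $Y_a=I-\eta R_a$ for $a\ge4$. These operators are positive and satisfy $\sum_aT_aY_aT_a^\dagger=G$. Thus $E_a=G^{-1/2}T_aY_aT_a^\dagger G^{-1/2}$ is a measurement with $E_a=P_aE_aP_a$, and (12) finishes the proof. ∎

For an arbitrary measurement, define

$$\Delta_a=T_a^+G^{1/2}E_aG^{1/2}(T_a^+)^\dagger-I,\qquad f_v=\langle n,v|\Delta_1|n,v\rangle,$$

where $T_a^+=(T_a^\dagger T_a)^{-1}T_a^\dagger$. We always have $|f_v|=O(1)$.

**Lemma 5.** If $x$ is good and $\{E_a\}$ has payoff at least $\operatorname{opt}-\varepsilon$, then

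$$\frac1N\sum_v(f_v-\eta\hat x_v)^2=O(n^3\varepsilon).$$

*Proof.* By (12) and Lemma 4, $\sum_a\operatorname{Tr}[E_a(I-P_a)]\le39k\varepsilon$. Since $E_a^2\le E_a$,

$$\|E_a-P_aE_aP_a\|_2\le2\|E_a(I-P_a)\|_2=O(\sqrt{k\varepsilon}).$$

The operator $G^{1/2}P_aE_aP_aG^{1/2}$ is supported on the range of $T_a$, where $T_aT_a^+$ acts as the identity. Using $\sum_aE_a=I$, we obtain

$$\Big\|\sum_aT_a\Delta_aT_a^\dagger-\eta\tilde V_x\Big\|_2=O(\sqrt{k\varepsilon}).$$

The $\Delta_a$ are Hermitian. Taking the Hermitian and anti-Hermitian parts of block $(3,4)$ shows that $\Delta_1,\Delta_2,\Delta_3$ agree up to $O(\sqrt{k\varepsilon})$. Block $(1,2)$ then gives

$$\|(1-\Phi)\Delta_1-\eta V_x\|_2=O(\sqrt{k\varepsilon}).$$

By (10), $\|\Delta_1-\eta Y^*\|_2^2=O(n^2k\varepsilon)$. Keep only the diagonal of the last clock block and divide by $N$. ∎

### B.3 Assembling the proof of Theorem 4(b)

Let $\{E_a\}$ be the measurement performed by the circuit, regarded as a function of $g$. For small $c$ and $\varepsilon$, Lemma 5 and the tail bound in Section B.1 give

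$$\frac1N\sum_v\mathbb E(f_v-\eta\hat x_v)^2\le O(n^3\varepsilon)+e^{-\Omega(n)}\le\eta^2/100 .$$

We have $\mathbb E\hat g_v^2=1$ and $\mathbb E[\hat x_v\hat g_v]=\mathbb E[g_1\sin g_1]=e^{-1/2}>0.6$. By Cauchy–Schwarz,

$$\frac1N\sum_v\mathbb E[f_v\hat g_v]\ge\eta/2.\tag{13}$$

We now bound the same correlation from above. The formula

$$P_a=G^{-1/2}T_a(T_a^\dagger G^{-1}T_a)^{-1}T_a^\dagger G^{-1/2}$$

involves only inverses and square roots of operators with spectra in fixed positive intervals. These functions are Lipschitz in operator norm there. So changing $g$ by $\gamma$ in the maximum norm changes $\beta H$ by $O(\gamma)$ in operator norm, and $\rho$ by $O(\gamma)$ in trace norm.

By Duhamel's formula, each $E_a$ then changes by $O((s+t/\beta)\gamma)$. Hence $f_v$ is $O(1+s+t/\beta)$-Lipschitz in the maximum norm of $g$.

Write $\hat g_v=\langle w_v,g\rangle$, where every entry of $w_v$ is $\pm N^{-1/2}$. Gaussian integration by parts gives

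$$\mathbb E[f_v\hat g_v]=\mathbb E[\partial_{w_v}f_v]\le O(1+s+t/\beta)\,N^{-1/2}.$$

Comparing with (13), we find

$$1+s+t/\beta=\Omega\big(2^{n/2}/\sqrt n\big)=2^{\Omega(\varepsilon^{-1/4})}.\qquad∎$$
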